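# Supervised Contrastive Learning on the Sphere: A Critical Temperature for the Loss Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised contrastive (SC) loss is trained on unit-norm embeddings. In the unconstrained features model its global minimizers exhibit neural collapse (NC), and it has been conjectured that it has no other local minima. The existing landscape analysis replaces the sphere by a ball and requires a high temperature. We show that on the sphere the answer depends on how the temperature $\tau$ compares with the embedding dimension $d$.

For large $d$ and balanced data with at most $d+1$ classes, every second-order critical point is a global minimizer if $\tau\ge Cd^{-1/4}$, whatever the sample size. The weaker condition $\tau\ge Cd^{-1/2}$ suffices for classes with at least $d^{3/2}$ or at most $d/2$ samples. Gradient descent then converges to the simplex equiangular tight frame from almost every initialization. Conversely, for classes of size $2d^2$ we construct spurious local minima at every $\tau\le 1/(C\sqrt d\log d)$. The conjecture is therefore false in general, and the exponent $1/2$ is optimal for large classes. Our positive results allow class imbalance. The collapse statement holds for any number of classes, so it also covers the SimCLR loss.

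## I. Introduction

Contrastive training maps each input to a unit vector and compares these vectors through a softmax with temperature $\tau$. In SimCLR [1], the positive pairs are two views of one input. In the SC loss [2], they are all pairs with a common label.

Neural collapse [3] describes the final state of classifier training. The embeddings of each class coincide, and for balanced data the class means form a simplex equiangular tight frame (ETF). The unconstrained features model (UFM) [4], [5] studies this phenomenon by treating the embeddings as free variables. In this model, NC configurations are the global minimizers of the SC loss [6].

Global optimality does not explain why local search finds these configurations, because both the objective and the constraint are non-convex. Yaras et al. [7] proved that cross-entropy with normalized features has a benign landscape, and conjectured the same for the SC loss. This paper shows that the conjecture holds above a temperature that decreases polynomially with the dimension, and fails at low temperature.

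### A. Related Works

**Global minimizers.** Graf et al. [6] identified the ETF as the optimum for balanced data. Vock et al. [8] proved collapse and uniqueness of the optimal Gram matrix for all temperatures and class sizes, when $d$ is at least the number of classes $k$. Imbalanced data are studied further in [9]. These results do not constrain the other critical points.

**Landscapes.** Cross-entropy is treated in [10] with weight decay and in [7] on the sphere. The closest work to ours is by Behnia and Thrampoulidis [11]. They relax the constraint to $\|h_i\|\le1$ and show that the SC loss has no spurious local minima if $d>k$ and
$$\tau>2\big/\log\tfrac{n-1}{n_{\max}-1}.$$
For balanced data, this asks for roughly $e^{2/\tau}$ classes. We use their idea of exchanging two embeddings of one class. On the ball, that argument works because the Lagrange multipliers are nonnegative. On the sphere they can be negative, as they are in our counterexample.

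**Techniques.** Testing the Hessian with random tangent vectors is a standard tool in low-rank semidefinite programming and synchronization [12]–[14]. The passage from rank deficiency to global optimality goes back to [15], [16] and is used in [10], [11]. Our counterexample is built from Gold's code [17].

### B. Contributions

We analyze the SC loss without relaxing the norm constraint. We first show that all second-order critical points are exactly collapsed once $d$ is polynomially large in $1/\tau$ and the imbalance ratio, however many samples and classes there are. If also $d\ge k-1$, these points are global minimizers, and gradient descent converges to one of them almost surely. We then construct spurious local minima at low temperature. For large balanced classes, the two results locate the worst-case critical temperature at $d^{-1/2}$, up to a factor $O(\log d)$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbb I$ for the identity, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Constants in $O(\cdot)$ are absolute.

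## II. Problem Setup

There are $n$ samples with labels $y_i\in[k]$, where $k\ge2$. Class $c$ has $n_c\ge2$ samples. We set
$$\beta=1/\tau,\qquad b=\max\{1,\beta\},\qquad R=n_{\max}/n_{\min}.$$

### A. Unconstrained Features Model (UFM)

Let $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$ and $G=H^\top H$. Put $Q_{ij}=1/(n_{y_i}-1)$ if $i\ne j$ and $y_i=y_j$, and $Q_{ij}=0$ otherwise. The full-batch SC loss is
$$\mathcal L(H)=\frac1n\sum_i\Big(\log Z_i-\beta\sum_jQ_{ij}G_{ij}\Big),\qquad Z_i=\sum_{j\ne i}e^{\beta G_{ij}}. \tag{1}$$
We study
$$\min_H\ \mathcal L(H)\quad\text{subject to}\quad\|h_i\|=1,\ \ i\in[n]. \tag{2}$$
When every $n_c=2$, (1) is the SimCLR loss on $k$ inputs.

**Definition 1 (NC property).** A class is *collapsed* if all its embeddings coincide. NC holds if every class is collapsed.

### B. Optimality Conditions

Let $P_{ij}=e^{\beta G_{ij}}/Z_i$ for $j\ne i$, and $P_{ii}=0$. Define
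$$A=\tfrac12(P+P^\top),\qquad W=A-Q,\qquad \lambda_i=-\sum_jW_{ij}G_{ij},\qquad S=W+\operatorname{diag}(\lambda).$$
A tangent vector is a matrix $\Delta=[\delta_1,\dots,\delta_n]$ with $\delta_i\perp h_i$. Along the corresponding geodesic,
$$\dot G_{ij}=\delta_i\cdot h_j+h_i\cdot\delta_j,\qquad \ddot G_{ij}=2\delta_i\cdot\delta_j-(\|\delta_i\|^2+\|\delta_j\|^2)G_{ij}.$$
Hence the Riemannian gradient is $\frac{2\beta}nHS$, and the Riemannian Hessian is $\frac{2\beta}n$ times the form
$$\mathcal H(\Delta)=\sum_{i,j}S_{ij}\,\delta_i\cdot\delta_j+\frac\beta2\sum_i\operatorname{Var}_{j\sim P_{i\cdot}}(\dot G_{ij}). \tag{3}$$

**Definition 2.** A feasible $H$ is *second-order critical* if $HS=0$ and $\mathcal H(\Delta)\ge0$ for every tangent $\Delta$.

Every local minimizer is second-order critical. Bounding variances by second moments, we see that such points satisfy
$$0\le\sum_{i,j}S_{ij}\,\delta_i\cdot\delta_j+\frac\beta2\sum_{i,j}A_{ij}\dot G_{ij}^2. \tag{4}$$

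## III. Results

### A. NC Holds at Second-Order Critical Points

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that*
$$d\ge Cb(R+b),$$
*and that at least one of these conditions holds:*

*(a) every class has $n_c\le d/2$ or $n_c\ge Cbd$;*

*(b) $d\ge Cb^3(R+b)$.*

*Then NC holds at every second-order critical point of (2).*

The number of classes is unrestricted. In particular, if $d$ is at least a constant times $\max\{1,\tau^{-2}\}$, every local minimizer of the SimCLR loss aligns the two views of each input exactly, for any number of inputs.

### B. Landscape and Convergence

**Theorem 2 (Benign landscape).** *Under the hypotheses of Theorem 1, the following hold.*

*(i) If $d\ge k-1$, every second-order critical point of (2) is a global minimizer.*

*(ii) For every sufficiently small step size $\eta>0$ and almost every initialization, the iteration*
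$$h_i\leftarrow\frac{h_i-\eta\operatorname{grad}_i\mathcal L(H)}{\|h_i-\eta\operatorname{grad}_i\mathcal L(H)\|},\qquad i\in[n],$$
*converges to a point at which NC holds. If $d\ge k-1$, this point is a global minimizer.*

For balanced data the global minimizer is the simplex ETF [6], [11], and $k-1$ is the least dimension that contains it. Setting $R=1$ and enlarging $C$ gives the following.

**Corollary 1.** *Let the data be balanced and $d\ge\max\{C,k-1\}$. Suppose that $\tau\ge Cd^{-1/4}$, or that $\tau\ge Cd^{-1/2}$ and $n_c\notin(d/2,d^{3/2})$. Then every second-order critical point is a collapsed simplex ETF, and the iteration above converges to one from almost every initialization.*

### C. Spurious Minima at Low Temperature

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge C$ be an odd power of $2$, let $2\le k\le d+1$, and let every class have $2d^2$ samples. If*
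$$\tau\le\frac1{C\sqrt d\,\log d},$$
*then (2) has a local minimizer at which one class mean has norm at most $1/d$ and*
$$\mathcal L-\min\mathcal L\ge\frac1{k\tau\sqrt d}.$$
*From a nonempty open set of initializations, gradient flow stays bounded away from all NC configurations.*

By Corollary 1, these same instances have a benign landscape when $\tau\ge C/\sqrt d$.

### D. Proof Sketch

We reduce Theorem 1 to four lemmas, which are proved in Appendices A–D. Fix a second-order critical point and assume $d\ge Cb(R+b)$. Put
$$\varepsilon=\frac{\beta}{d-2},\qquad K=8(R+b).$$
Here and in those appendices, $o(1)$ denotes a quantity bounded in absolute value by a function of $C$ alone that tends to zero as $C\to\infty$. Thus $b^2/d$ and $K\varepsilon$ are $o(1)$.

**Class statistics.** The interaction of sample $i$ with the other classes is described by
$$\nu_i=\sum_{j:\,y_j\ne y_i}P_{ij},\qquad f_i=\sum_{j:\,y_j\ne y_i}A_{ij},\qquad F_i=\sum_{j:\,y_j\ne y_i}A_{ij}h_j.$$
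For a class with index set $I$, let $N=|I|$ and $q=1/(N-1)$. Let $m$ be its mean embedding and $\mu=\|m\|^2$. For $i\in I$, set
$$\gamma_i=q\sum_{j\in I\setminus i}G_{ij},\qquad J_i=\sum_{j\in I}\frac{P_{ij}}{1-\nu_i}G_{ij}-\gamma_i.$$
Since $P_{ij}$ increases with $G_{ij}$ along a row, $0\le J_i\le1-\gamma_i$. Let $\nu,f,J$ be the sums of $\nu_i,f_i,J_i$ over $I$. Finally, define
$$T=\sum_{i\ne j\in I}(q-P_{ij})(1-G_{ij})=\sum_{i\in I}\big[(1-\nu_i)J_i+\nu_i(1-\gamma_i)\big], \tag{5}$$
$$\Theta=-\sum_{i,j\in I}S_{ij}=\nu-\sum_{i\in I}\lambda_i=T+\sum_{i\in I}F_i\cdot h_i. \tag{6}$$

The quantity $\Theta$ measures the negative curvature available from moving the whole class in one direction. The first lemma shows that it controls the other statistics.

**Lemma 1.** *If NC fails, some class satisfies*
$$0<\nu\le2\Theta,\qquad f\le2K\Theta,\qquad J\le T\le8\Theta.$$

The next three lemmas concern this class. Translating it in a random direction bounds $\Theta$ from above.

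**Lemma 2.** *We have $N>d/2$, $\ \Theta\le(0.9+o(1))\varepsilon N$, and $\beta>1$.*

If the class mean is not small, a translation is close to a rotation of the class, which preserves its internal geometry. This gives a sharper test.

**Lemma 3.** *We have $\mu=O(d^{-1/2}+K\varepsilon)$.*

The class is therefore spread over the sphere. The last lemma gives two obstructions to this.

**Lemma 4.** *We have $\beta^2\mu\ge1$. Moreover, if $N\ge C\beta d$, then $\Theta\ge(1-o(1))\varepsilon N$.*

**Proof of Theorem 1.** Suppose that NC fails. Under (a), Lemma 2 forces $N\ge C\beta d$, and then the bounds on $\Theta$ in Lemmas 2 and 4 are incompatible. Under (b), Lemma 3 gives $\beta^2\mu=o(1)$, which contradicts Lemma 4. ∎

Theorem 2 follows by showing that $S\succeq0$ at a collapsed point (Appendix E). For Theorem 3, we place one class on a Gold code and the other classes in holes of this code. At low temperature the code is rigid, and the other classes are too far away to disturb it (Appendix F).

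## IV. Discussion

For balanced data the global minimizers of the SC loss do not depend on the temperature, but the landscape around them does. Dimensions beyond the $k-1$ needed for the ETF help optimization, because they extend the range of temperatures at which no class can be trapped in a spread-out state.

Several gaps remain. We have not estimated $C$, so the theorems give scaling laws and do not certify a particular practical pair $(\tau,d)$. A logarithm separates Corollary 1 from Theorem 3. For class sizes between $d/2$ and $Cbd$ we obtain only the exponent $1/4$. We do not claim optimality for small classes or in the dependence on $R$. Convergence rates and mini-batch dynamics also remain open.

## Appendix A. Proof of Lemma 1

In Appendices A–D we write
$$D_{ij}=1-G_{ij}\in[0,2],\qquad s_i=\sum_jP_{ji},\qquad r_i=\sum_jA_{ij}=\frac{1+s_i}2,\qquad\Pi_i=\mathbb I-h_ih_i^\top.$$
For indices $i\ne j$ in one class, let
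$$t_{ij}=S_{ii}+S_{jj}-2S_{ij},\qquad Y_{ij}=\beta\sum_{l\ne i,j}(A_{il}-A_{jl})(G_{il}-G_{jl}).$$
Also let $\psi(x,y)=(x-y)\log(x/y)\ge0$.

**Lemma 5.** *(a) $\lambda_i\ge-\varepsilon r_i$.*

*(b) $s_i\le7b$, and hence $r_i\le4b$.*

*(c) $Y_{ij}=-\beta D_{ij}t_{ij}$, and*
$$2Y_{ij}=\psi(P_{ij},P_{ji})+\sum_{l\ne i,j}\big[\psi(P_{li},P_{lj})+\psi(P_{il},P_{jl})\big]. \tag{7}$$
*In particular, $t_{ij}\le0$ if $h_i\ne h_j$. For any weights $\theta_l\in[0,1]$,*
$$\sum_{l\ne i,j}A_{il}\theta_l\le2\sum_{l\ne i,j}A_{jl}\theta_l+\tfrac12Y_{ij}. \tag{8}$$

*Proof.* (a) In (4), move only $h_i$, in a uniformly random unit tangent direction, and take expectations.

(b) Suppose $s=s_i>7b$, and consider the probability vector $\pi_j=P_{ji}/s\le1/s$ on $j\ne i$. Part (a) and the definition of $\lambda_i$ give $\sum_j\pi_jG_{ij}\le\varepsilon+4/s$. By Jensen's inequality,
$$\log Z_j\ge\sum_{l\ne i,j}\frac{\pi_l}{1-\pi_j}\Big(\beta G_{jl}-\log\frac{\pi_l}{1-\pi_j}\Big).$$
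Multiply by $\omega_j=\pi_j(1-\pi_j)$ and sum. Since $\sum_{j\ne l}\pi_j\pi_lG_{jl}\ge-\sum_j\pi_j^2\ge-1/s$ and $\omega_j\log(1-\pi_j)\ge-\pi_j^2$, we obtain
$$\sum_j\omega_j\log(\pi_jZ_j)\ge-(\beta+1)/s.$$
For every $j\ne i$ we have $\log s=\beta G_{ij}-\log(\pi_jZ_j)$. Therefore
$$(1-1/s)\log s\le\sum_j\omega_j\log s\le\beta(\varepsilon+5/s)+(\beta+1)/s\le1+o(1).$$
The left side exceeds $1.6$, a contradiction.

(c) Subtract columns $i$ and $j$ of $HS=0$ and take the inner product with $h_i-h_j$. This gives the first identity. To verify (7), expand the logarithms. The terms containing $\log(Z_j/Z_i)$ cancel because the rows of $P$ sum to one. Finally, (8) follows from (7) and
$$x\le2y+2(\sqrt x-\sqrt y)^2\le2y+\tfrac12\psi(x,y).\qquad∎$$

**Step 1: choosing the class.** Let $U$ be the union of the non-collapsed classes, and let $i\in U$. Every $j\notin U$ has $Z_j\ge(n_{\min}-1)e^\beta$. If $\nu_i\le1/2$, then $Z_i\le2(n_{\max}-1)e^\beta$, so $P_{ji}\le4RP_{ij}$ and $\sum_{j\notin U}P_{ji}\le4R\nu_i$. If $\nu_i>1/2$, Lemma 5(b) bounds the same sum by $14b\nu_i$. Consequently
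$$\sum_{i\in U}f_i\le(1+2R+7b)\sum_{i\in U}\nu_i.$$
Some non-collapsed class $I$ therefore has $f\le K\nu$. Fix it. We have $\nu>0$ because $k\ge2$. Summing the definition of $t_{ij}$ over ordered pairs gives
$$\Theta=(1+q)\nu-\frac q2\sum_{i\ne j\in I}t_{ij}. \tag{9}$$
By Lemma 5(c), only pairs with $h_i=h_j$ can have $t_{ij}>0$.

**Step 2: repeated embeddings.** Let $B\subset I$ be a maximal set of $p\ge2$ samples with equal embeddings. The set $B'=I\setminus B$ is nonempty. Fix $i\ne i'$ in $B$ and $j\in B'$. Apply (4) with $\delta_i=\delta_{i'}=v$ and $\delta_j=-2v$, where $v$ is a uniformly random unit vector in a $(d-2)$-dimensional subspace orthogonal to $h_i$ and $h_j$. With $\theta_l=1-G_{il}^2\le2D_{il}$, this gives
$$t_{ii'}\le4t_{ij}+\varepsilon\sum_{l\ne i,j}(2A_{il}+4A_{jl})\theta_l.$$
Use (8) to replace $A_{il}$ by $A_{jl}$ for $l\in I$, and $A_{jl}$ by $A_{il}$ for $l\notin I$. The resulting error is $3\varepsilon Y_{ij}\le6\beta\varepsilon|t_{ij}|\le|t_{ij}|$. Hence
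$$t_{ii'}\le-3|t_{ij}|+10\varepsilon f_i+16\varepsilon\sum_{l\in B'}A_{jl}D_{il}.$$
Let $\bar t$ and $\bar D$ be the averages of $|t_{ij}|$ and $D_{ij}$ over $j\in B'$. Averaging, and using $r_l\le4b$, we get
$$t_{ii'}\le-3\bar t+10\varepsilon f_i+64b\varepsilon\bar D. \tag{10}$$

Next, keep only the terms $\psi(P_{li},P_{lj})$ with $l\in B\setminus i$ in (7). For these $l$, the entry $P_{li}$ is largest in its row, so $P_{li}\ge q(1-\nu_i)$. Thus
$$|t_{ij}|\ge\tfrac12(p-1)q(1-\nu_i)(1-e^{-\beta D_{ij}})\ge\frac{\beta}{5b}(p-1)q(1-\nu_i)D_{ij}.$$
It follows that $(p-1)\bar D\le(N-1)(5b\bar t/\beta+2\nu_i)$. Substitute this into (10). Since $b^2\varepsilon/\beta=o(1)$ and $\frac12(N-1)-3(p-1)\le\frac12(N-p)$,
$$(p-1)t_{ii'}\le\frac12\sum_{j\in B'}|t_{ij}|+(N-1)\big(10\varepsilon f_i+o(1)\nu_i\big). \tag{11}$$

**Step 3: summation.** Let $X$ be the sum of $|t_{ij}|$ over ordered pairs in $I$ with $h_i\ne h_j$. Sum (11) over all $i$ with a repeated embedding, and use (9) and $\varepsilon f=o(1)\nu$. This gives $\Theta\ge\nu/2+qX/4$. Keeping only the terms $\psi(P_{li},P_{lj})$ with $l\in I$ in (7) gives
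$$2\beta X\ge\sum_{i\ne j\in I}Y_{ij}\ge\beta(N-1)\sum_{l\in I}(1-\nu_l)J_l.$$
Hence $\Theta\ge\nu/2+\frac18\sum_l(1-\nu_l)J_l$. The lemma follows from (5), $f\le K\nu$, and $J_i\le1-\gamma_i\le2$. ∎

## Appendix B. Proof of Lemma 2

All test directions in Appendices B and C vanish outside $I$.

Suppose $N\le d/2$. Take $\delta_i=v$ on $I$, where $v$ is a uniformly random unit vector orthogonal to all embeddings of the class. Then (4) gives $\Theta\le2\beta f/d=o(1)\Theta$, which is impossible. Thus $N>d/2$.

Now take $\delta_i=\Pi_iv$ on $I$, with $v$ standard Gaussian. The first term of (3) has expectation
$$\sum_{i,j\in I}S_{ij}(d-2+G_{ij}^2)=-(d-1)\Theta+\sum_{i\ne j\in I}(q-P_{ij})(2D_{ij}-D_{ij}^2)\le-(d-1)\Theta+2T.$$
Here $\sum_{j\in I\setminus i}(q-P_{ij})D_{ij}^2\ge0$ because $P_{ij}$ decreases with $D_{ij}$ and $\sum_{j\in I}P_{ij}\le1$.

For a row $i\in I$, bound the variance by the second moment about $v\cdot h_i$. If $j\in I$, then $\dot G_{ij}=D_{ij}\,v\cdot(h_i+h_j)$, so
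$$\mathbb E(\dot G_{ij}-v\cdot h_i)^2=1-2G_{ij}+2G_{ij}^3\le1.8.$$
If $j\notin I$, this expectation is at most $2$. The rows outside $I$ contribute at most $\sum_{j\notin I,\,i\in I}P_{ji}=2f-\nu$. Therefore
$$(d-1)\Theta\le2T+\tfrac\beta2(1.8N+2f).$$
By Lemma 1, $2T+\beta f=o(1)d\Theta$. This proves the bound on $\Theta$.

In particular, $\nu=O(\varepsilon N)$. If $\beta\le1$, then $\nu_i\ge e^{-2}(n-N)/(n-1)\ge e^{-2}/(R+1)$ for every $i\in I$. This contradicts $R\varepsilon=o(1)$. ∎

## Appendix C. Proof of Lemma 3

By Lemmas 1 and 2, we now have
$$b=\beta,\qquad q\le2\varepsilon,\qquad \nu,J=O(\varepsilon N),\qquad f=o(1)N.$$
In Appendices C and D, indices range over $I$ unless stated otherwise. Let $a_i=m\cdot h_i$ and $\tilde a_i=a_i-\mu$, so that $\gamma_i=(1+q)a_i-q$. Define $\phi_i$, $z_{ij}$ and $\sigma_i$ by
$$e^{\beta\phi_i}=q\sum_{j\ne i}e^{\beta G_{ij}},\qquad z_{ij}=\beta(G_{ij}-\phi_i),\qquad\sigma_i=q\sum_{l\ne i}e^{z_{li}}.$$
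Then $P_{ij}=(1-\nu_i)qe^{z_{ij}}$ for $j\ne i$. With $g(z)=z(e^z-1)$ and $\kappa_i=\beta(\phi_i-\gamma_i)$,
$$q\sum_{j\ne i}g(z_{ij})=\beta J_i,\qquad0\le\kappa_i\le\beta J_i. \tag{12}$$
The inequalities hold because $\kappa_i=-q\sum_{j\ne i}z_{ij}$ and $q\sum_{j\ne i}z_{ij}e^{z_{ij}}$ are relative entropies whose sum is $\beta J_i$.

We first show that the softmax is nearly uniform within the class.

**Lemma 6.** *Uniformly in $i\in I$, we have $r_i=O(1)$, and each of $\nu_i$, $\beta\tilde a_i$ and $\beta(\phi_i-\mu)$ is $o(1)$. Moreover,*
$$\beta\sum_i\tilde a_i^2=O(J),\qquad\sum_i(\sigma_i-1)a_i=\beta\sum_i\tilde a_i^2+o(1)J. \tag{13}$$

*Proof.* We have $\sum_ir_i=N-\nu+f\le2N$. Lemma 5 gives $Y_{ij}\le2\beta(2A_{ij}+\varepsilon r_i+\varepsilon r_j)$. Since $r_i\ge1/2$, the average $Y_i=q\sum_{j\ne i}Y_{ij}$ is $O(\beta\varepsilon)r_i$. By (8),
$$r_i\le A_{ij}+2r_j+\tfrac12Y_{ij},\qquad f_i\le2f_j+\tfrac12Y_{ij}.$$
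Averaging over $j\ne i$ gives first $r_i=O(1)$, then $Y_i=o(1)$, and then $\nu_i\le2f_i=o(1)$.

Let $\xi_i=q\sum_{l\ne i}g(z_{li})$, so that $\sum_i\xi_i=\beta J$. For $l\ne i$,
$$q\sum_{j\ne l}\psi(e^{z_{li}},e^{z_{lj}})=g(z_{li})+e^{z_{li}}\kappa_l+(\beta J_l-\kappa_l)\ge g(z_{li}).$$
Thus (7) implies $2Y_i\ge(1-o(1))\xi_i$, and so $\xi_i=o(1)$. Both $|z|$ and $|e^z-1|$ are $O(\sqrt{g(z)}+g(z))$. It follows that
$$q\sum_{l\ne i}\big(|z_{li}|+|e^{z_{li}}-1|\big)=O(\sqrt{\xi_i}). \tag{14}$$

Averaging $z_{li}+\kappa_l=\beta(G_{li}-\gamma_l)$ over $l\ne i$ gives
$$\beta(1+q)^2\tilde a_i=q\sum_{l\ne i}z_{li}+O(q\beta J),\qquad\text{where }q\beta J=o(1). \tag{15}$$
Equations (14) and (15) show that $\beta\tilde a_i=o(1)$ and $\beta^2\sum_i\tilde a_i^2=O(\beta J)$. Since $0\le e^z-1-z\le g(z)$, we also have
$$\sigma_i-1=\beta(1+q)^2\tilde a_i+O(\xi_i+q\beta J).$$
Multiply by $\tilde a_i$, sum, and use $\sum_i(\sigma_i-1)=0$. This proves (13).

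Finally, $\beta(\gamma_l-\mu)=o(1)$ and $\phi_l\ge\gamma_l$, so it suffices to bound the largest $\phi_i$ from above. For this $i$, (14) gives
$$1=q\sum_{l\ne i}e^{z_{li}}e^{-\beta(\phi_i-\phi_l)}\le o(1)+q\sum_{l\ne i}e^{-\beta(\phi_i-\phi_l)}.$$
The nonnegative numbers $\kappa_l+1-e^{-\beta(\phi_i-\phi_l)}$ therefore have average $o(1)$. For some $l$, both $\kappa_l$ and $\beta(\phi_i-\phi_l)$ are $o(1)$. Hence $\beta(\phi_i-\mu)=o(1)$. ∎

**Proof of Lemma 3.** We may assume $\mu>0$. Let $v$ be standard Gaussian, and put
$$w=m/\mu,\qquad\alpha_i=w\cdot h_i,\qquad u_i=1-\alpha_i=-\tilde a_i/\mu,\qquad\Omega=vw^\top-wv^\top.$$
Consider the tangent direction
$$\delta_i=u_i\Pi_iv+\Omega h_i=\Pi_i\big(v-(v\cdot h_i)w\big).$$
Criticality gives $\sum_{j\in I}S_{ij}h_j=-F_i$. Hence
$$\sum_{i,j}S_{ij}\,\delta_i\cdot\delta_j=\sum_{i,j}S_{ij}u_iu_j\,\Pi_iv\cdot\Pi_jv-\sum_i(2u_i\Pi_iv+\Omega h_i)\cdot\Omega F_i.$$
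We take expectations using the identities
$$\begin{aligned}
\textstyle\sum_{i,j}S_{ij}u_iu_j&=-\Theta+\textstyle\sum_i(2-\alpha_i)\,w\cdot F_i,\\
\mathbb E\,\Pi_iv\cdot\Omega F_i&=(d-1)\,w\cdot F_i-w^\top\Pi_iF_i,\\
\mathbb E\,\Omega h_i\cdot\Omega F_i&=(d-2)\alpha_i\,w\cdot F_i+\|w\|^2h_i\cdot F_i.
\end{aligned}$$
The terms of order $d$ that involve $F_i$ cancel, leaving
$$-(d-1)\Theta-\sum_{i\ne j}W_{ij}u_iu_j(1-G_{ij}^2)+\sum_i\big(\alpha_i\,w\cdot F_i+2u_i\,w^\top\Pi_iF_i-\|w\|^2h_i\cdot F_i\big).$$
The first sum is $O(\|u\|^2)$ because $r_i=O(1)$. The second is $O(f/\mu)$ because $\|F_i\|\le f_i$ and $|\alpha_i|,|u_i|\le2\|w\|=2/\sqrt\mu$.

The rotation $\Omega$ does not contribute to $\dot G_{ij}$ within the class, so $\mathbb E\dot G_{ij}^2\le2(u_i^2+u_j^2)$ there. For $j\notin I$, the second formula for $\delta_i$ gives $\mathbb E\dot G_{ij}^2\le2/\mu$. By (4), (13) and Lemma 1,
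$$(d-1)\Theta\le O(\beta)\big(\|u\|^2+f/\mu\big)=O\big(\mu^{-2}+\beta K/\mu\big)\,\Theta.$$
Dividing by $\Theta>0$ proves the lemma. ∎

## Appendix D. Proof of Lemma 4

**The class mean.** Let $m'$ be the mean of the embeddings outside $I$. By Jensen's inequality,
$$\frac{\nu_i}{1-\nu_i}=\frac{\sum_{j\notin I}e^{\beta G_{ij}}}{(N-1)e^{\beta\phi_i}}\ge R^{-1}e^{\beta(m'\cdot h_i-\phi_i)}.$$
Average over $i$, and apply Jensen's inequality again with Lemma 6. This gives $O(\varepsilon)\ge R^{-1}e^{-2\beta\sqrt\mu-o(1)}$. Since $R\varepsilon=o(1)$, we conclude that $\beta\sqrt\mu\ge1$.

**A lower bound on $J$.** Assume now that $N\ge C\beta d$. By Lemma 3, $\mu=o(1)$. Let $\tilde G_{ij}=(h_i-m)\cdot(h_j-m)$. Then, including for $i=j$,
$$z_{ij}=\beta\tilde G_{ij}+\zeta_{ij},\qquad\zeta_{ij}=\beta\tilde a_j+\beta(a_i-\phi_i)=o(1).$$
The rows and columns of $\tilde G$ sum to zero, and $\sum_{i,j}\tilde G_{ij}^3\ge0$ by the Schur product theorem. Expanding the square and the cube therefore gives
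$$\sum_{i,j}z_{ij}^2=\beta^2\|\tilde G\|^2+\|\zeta\|^2,\qquad\sum_{i,j}z_{ij}^3\ge-o(1)\big(\beta^2\|\tilde G\|^2+\|\zeta\|^2\big).$$
Since $\tilde G$ has rank at most $d$ and trace $N(1-\mu)$, we have $\|\tilde G\|^2\ge N^2(1-\mu)^2/d$. Since $\sum_j\tilde a_j=0$, we have $\|\zeta\|^2\ge N\beta^2\sum_j\tilde a_j^2$.

Now use $g(z)\ge z^2+z^3/2$, which holds for all real $z$, in (12). Removing the diagonal terms costs $O(\beta^3)=o(1)\beta^2N/d$. Hence
$$J\ge(1-o(1))\Big(\varepsilon N+\beta\sum_i\tilde a_i^2\Big). \tag{16}$$

**From $J$ to $\Theta$.** For each $l\notin I$, we have $\sum_iP_{li}(h_i-m)\cdot h_l\ge0$, because $P_{li}$ increases with $G_{li}$. Therefore $\sum_iF_i\cdot(h_i-m)\ge-\frac12(1+\sqrt\mu)\nu$. Also, (5) and Lemma 6 give $T\ge(1-o(1))(J+\nu)$. By (6),
$$\Theta\ge(1-o(1))J+\sum_iF_i\cdot m.$$

Criticality gives $\sum_iF_i\cdot m=-\sum_{i,j}S_{ij}a_j$. Write $\sum_iS_{ij}=\frac12(\sigma_j-1)+\rho_j$. Then
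$$\sum_j|\rho_j|\le\nu+\sum_j|\lambda_j|=O(\varepsilon N),$$
because $\lambda_j\ge-O(\varepsilon)$ and $\sum_j\lambda_j\le\nu$. Using $|a_j|\le\sqrt\mu=o(1)$ and (13), we obtain
$$\Theta\ge(1-o(1))J-\frac\beta2\sum_i\tilde a_i^2-o(1)\varepsilon N.$$
Together with (16), this yields $\Theta\ge(1-o(1))\varepsilon N$. ∎

## Appendix E. Proof of Theorem 2

(i) By Theorem 1, $H=ME^\top$, where $E$ is the $n\times k$ class-indicator matrix. We claim that $S\succeq0$.

If $\operatorname{rank}H<d$, choose a unit vector $v$ orthogonal to all $h_i$. For any $u\in\mathbb R^n$, the direction $\delta_i=u_iv$ has $\dot G=0$, so $u^\top Su\ge0$.

Otherwise $\operatorname{rank}M=d\ge k-1$. The matrix $\bar S=E^\top SE$ satisfies $M\bar S=0$ and has positive off-diagonal entries. It therefore has rank one, and $k=d+1\ge3$. Three real numbers cannot have all pairwise products negative, so $\bar S\succeq0$. Its diagonal entry for the class of $i$ is $n_{y_i}(\lambda_i-\nu_i)$, so $\lambda_i>0$. By symmetry, a vector that is supported on this class and sums to zero is an eigenvector of $S$ with eigenvalue $\lambda_i+\nu_i/(n_{y_i}-1)>0$. These vectors span the orthogonal complement of the range of $E$, which proves the claim.

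The loss is convex in $G$. For any feasible $H'$ with Gram matrix $G'$,
$$n\big(\mathcal L(H')-\mathcal L(H)\big)\ge\beta\langle W,G'-G\rangle=\beta\langle S,G'\rangle\ge0.$$

(ii) We use two published results.

- If $\varphi$ is real-analytic, a bounded sequence converges provided that $\varphi(x_t)-\varphi(x_{t+1})\ge c\|\nabla\varphi(x_t)\|\|x_{t+1}-x_t\|$ for some $c>0$, and that $x_{t+1}=x_t$ whenever the two values agree [18].
- If a $C^1$ self-map $\Phi$ of a manifold has everywhere nonsingular differential, then only a null set of points converge under iteration to fixed points at which $D\Phi$ has an eigenvalue of modulus greater than one [19].

Define $\varphi$ by substituting $x_i(3-\|x_i\|^2)/2$ for $h_i$ in (1). This function is analytic. On the feasible set it agrees with $\mathcal L$, and its gradient is $\operatorname{grad}\mathcal L$. By compactness, for small $\eta$ each step decreases $\mathcal L$ by at least $\frac\eta2\|\operatorname{grad}\mathcal L\|^2$ and has length at most $\eta\|\operatorname{grad}\mathcal L\|$. The iterates therefore converge, and their limit is critical.

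For small $\eta$, the update map has nonsingular differential. At a critical point this differential is $\mathbb I-\eta\operatorname{Hess}\mathcal L$. The limit is thus second-order critical for almost every initialization. Now apply Theorem 1 and part (i). ∎

## Appendix F. Proof of Theorem 3

Here $N=2d^2$ and $\alpha=\sqrt{2/d}$, and $o(1)$ refers to $d\to\infty$, uniformly in $\beta\ge C\sqrt d\log d$. Let $L_1$ be the loss (1) for a single class of $N$ points, without the factor $1/N$. The formulas of Section II-B apply to it.

**The code.** Index the coordinates by the field $\mathbb F_d$. Let $H^\circ$ have the $N$ columns
$$h(x)=\pm d^{-1/2}(-1)^{\operatorname{Tr}(ax^3+a'x)},\qquad a,a'\in\mathbb F_d.$$
Gold's theorem [17] states that, when $d$ is an odd power of $2$ and $(a,a')\ne(0,0)$,
$$\sum_x(-1)^{\operatorname{Tr}(ax^3+a'x)}\in\{0,\pm\sqrt{2d}\}.$$
Thus $G_{ij}\in\{0,\pm\alpha\}$ unless $j$ is $i$ or its antipode.

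For $x\ne y$, the pair $(x+y,\,x^3+y^3)$ determines $xy$, and hence $\{x,y\}$. The functions $d\,h(x)h(y)$, indexed by unordered pairs, are therefore distinct nontrivial characters of $(a,a')$. Their orthogonality gives, for every symmetric matrix $B$,
$$H^\circ H^{\circ\top}=2d\,\mathbb I,\qquad\sum_j(h_j^\top Bh_j)^2=2(\operatorname{tr}B)^2+4\sum_{x\ne y}B_{xy}^2. \tag{17}$$
It also shows that $G\circ G-\mathbf1\mathbf1^\top/d$ is four times an orthogonal projection that annihilates $\mathbf1$. Since $\sum_jG_{ij}^2=2d$, each row of $G$ contains each of $\alpha$ and $-\alpha$ exactly $d(d-1)/2$ times.

**Lemma 7.** *The point $H^\circ$ is critical for $L_1$. If $\Delta$ is tangent at $H^\circ$ and $B=\Delta H^{\circ\top}$ is symmetric, then $\mathcal H(\Delta)\ge\beta\|\Delta\|^2/(16d)$.*

*Proof.* All rows have the same normalizer $Z=d(d-1)\cosh(\beta\alpha)+O(d^2)$. Let $V$ be the permutation matrix that exchanges antipodes. Interpolating $e^{\beta t}$ at $t=0,\pm\alpha$ gives
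$$P=p_0\mathbf1\mathbf1^\top+p_1G+p_2\,G\circ G+O(1/d)\,\mathbb I+O(1/d)\,V,$$
with positive coefficients
$$p_0=\frac1Z,\qquad p_1=\frac{\sinh\beta\alpha}{\alpha Z}=O(d^{-3/2}),\qquad p_2=\frac{\cosh\beta\alpha-1}{\alpha^2Z}=\frac{1+o(1)}{2d}.$$
Since $P\mathbf 1=\mathbf 1$, it follows that $P=\mathbf1\mathbf1^\top/N+p_1G+P'$ with $\|P'\|_{\rm op}=O(1/d)$. By (17) and antipodal symmetry, $H^\circ P$ and $H^\circ W$ are scalar multiples of $H^\circ$. Hence $H^\circ S=0$ and $\|S\|_{\rm op}=O(d^{-1/2})$.

We next bound the second moments in (3). Put $X_r=\sum_{i,j}G_{ij}^r(\delta_i\cdot h_j)(\delta_j\cdot h_i)$. Because $\delta_i\cdot h_j=0$ when $h_j=\pm h_i$,
$$\sum_{i,j}P_{ij}\dot G_{ij}^2=2\sum_{i,j}P_{ij}(\delta_i\cdot h_j)^2+2(p_0X_0+p_1X_1+p_2X_2).$$
By (17), $\sum_jG_{ij}^2(\delta_i\cdot h_j)^2=2(1-2/d)\|\delta_i\|^2$. In the first sum on the right, the $p_0$ term is nonnegative and the $p_1$ term vanishes by antipodal symmetry. That sum, with its factor $2$, is therefore at least $(2-o(1))\|\Delta\|^2/d$. Also $X_0=\operatorname{tr}(B^2)\ge0$.

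The Gegenbauer polynomials
$$t^3-\frac{3t}{d+2}\qquad\text{and}\qquad t^4-\frac{6t^2}{d+4}+\frac3{(d+2)(d+4)}$$
are positive definite on the sphere [20]. For either polynomial $\chi$, write $\chi(x\cdot y)=\langle\Psi(x),\Psi(y)\rangle$. Then
$$0\le\Big\|\sum_iD\Psi(h_i)\delta_i\Big\|^2=\sum_{i,j}\big[\chi'(G_{ij})\,\delta_i\cdot\delta_j+\chi''(G_{ij})(\delta_i\cdot h_j)(\delta_j\cdot h_i)\big].$$
The cubic gives
$$X_1\ge-\tfrac12\big\langle G\circ G-\tfrac1{d+2}\mathbf1\mathbf1^\top,\ \Delta^\top\Delta\big\rangle\ge-2\|\Delta\|^2.$$
We have $G\circ G\circ G=\alpha^2G+(1-\alpha^2)(\mathbb I-V)$ and $\alpha^2\le3/(d+4)$. The quartic therefore gives
$$X_2\ge\tfrac1{d+4}X_0-\tfrac13\big\langle G\circ G\circ G-\tfrac3{d+4}G,\ \Delta^\top\Delta\big\rangle\ge-\tfrac23\|\Delta\|^2.$$
Altogether, $\sum_{i,j}P_{ij}\dot G_{ij}^2\ge(\frac43-o(1))\|\Delta\|^2/d$.

It remains to subtract the squared row means. With $\bar\delta=\Delta\mathbf1/N$, the mean of row $i$ is
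$$\sum_jP_{ij}\dot G_{ij}=h_i\cdot\bar\delta+p_1h_i^\top Bh_i+h_i\cdot\sum_jP'_{ij}\delta_j.$$
The first terms have sum of squares $2d\|\bar\delta\|^2\le\|\Delta\|^2/d$. The second and third terms have sums of squares $O(d^{-2})\|\Delta\|^2$. For the second, this follows from (17), $\operatorname{tr}B=0$ and $\|B\|^2\le2d\|\Delta\|^2$. The variances in (3) thus sum to at least $(\frac13-o(1))\|\Delta\|^2/d$, and
$$\mathcal H(\Delta)\ge\Big(\frac\beta{8d}-O(d^{-1/2})\Big)\|\Delta\|^2\ge\frac\beta{16d}\|\Delta\|^2.\qquad∎$$

**A barrier around the code.** For a configuration $H_1$ of $N$ unit vectors, let $\rho(H_1)$ be the minimum of $\|UH_1-H^\circ\|$ over orthogonal matrices $U$. Suppose $\rho(H_1)\le1/2$ and choose a minimizing $U$. Then $UH_1H^{\circ\top}$ is symmetric. The columns of $UH_1$ can be written as
$$\delta_i+\sqrt{1-\|\delta_i\|^2}\,h_i^\circ,\qquad\delta_i\perp h_i^\circ.$$
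It follows that $\Delta H^{\circ\top}$ is symmetric and $\frac34\rho^2\le\|\Delta\|^2\le\rho^2$.

In these coordinates, the third derivative of $L_1$ along $t\mapsto t\Delta$ is $O(N\beta^3)\|\Delta\|^3$ for $t\in[0,1]$. By Lemma 7, its second derivative at zero is $2\beta\mathcal H(\Delta)\ge2\|\Delta\|^2$. Taylor's theorem gives an absolute constant $c_0>0$ such that, with $\rho_0=c_0/(N\beta^3)$,
$$L_1(H_1)\ge L_1(H^\circ)+\tfrac38\rho(H_1)^2\qquad\text{whenever }\rho(H_1)\le\rho_0. \tag{18}$$

**Adding the other classes.** Write $H=[H_1,\dots,H_k]$, and split $Z_i=Z_i^{\rm in}+Z_i^{\rm out}$ into its same-class and other-class terms. Then
$$n\mathcal L(H)=\sum_cL_1(H_c)+\sum_i\log\big(1+Z_i^{\rm out}/Z_i^{\rm in}\big).$$
By Jensen's inequality, $L_1\ge N\log(N-1)$, with equality for a collapsed class. Put $\Lambda=L_1(H^\circ)+(k-1)N\log(N-1)$. On the compact set $\mathcal K=\{H:\rho(H_1)\le\rho_0\}$, (18) gives
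$$n\mathcal L(H)\ge\Lambda+\tfrac38\rho(H_1)^2. \tag{19}$$

Take $H_1=H^\circ$ and collapse the other classes onto distinct standard basis vectors. All inner products between different classes are then at most $d^{-1/2}$, while $Z_i^{\rm in}\ge Ne^{\beta\alpha}/5$ for every $i$. At this point,
$$n\mathcal L\le\Lambda+O(d^4)\,e^{-(\sqrt2-1)\beta/\sqrt d}<\Lambda+\tfrac38\rho_0^2,$$
because $\beta\ge C\sqrt d\log d$. By (19), a minimizer of $\mathcal L$ over $\mathcal K$ has $\rho(H_1)<\rho_0$. It is therefore a local minimizer of (2). Also by (19), gradient flow cannot leave the nonempty open set
$$\{H:\ \rho(H_1)<\rho_0,\ \ n\mathcal L(H)<\Lambda+\tfrac38\rho_0^2\}.$$
The code has mean zero, so throughout $\mathcal K$ the first class mean has norm at most $\rho_0/\sqrt N\le1/d$.

Finally, $L_1(H^\circ)\ge N\log Z\ge N(\log(N-1)+\beta\alpha-2)$. Collapsing all classes onto distinct signed basis vectors gives $n\mathcal L\le kN\log(N-1)+N$. The loss at our local minimizer therefore exceeds the global minimum by at least
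$$\frac{\beta\alpha-3}{k}\ge\frac1{k\tau\sqrt d}.\qquad∎$$
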